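# Mind-Changes and the Difference Hierarchy without a Countable Base

Claude

*Autonomous unpublished manuscript*

Gold [7] and Putnam [14] showed that what a scientist can settle in the limit is determined by the logical complexity of the question. Kelly [10, Theorem 5.2] made this exact for bounded mind-changes. Over any background knowledge $K\subseteq\omega^\omega$, a hypothesis is decidable in $n$ mind-changes starting with 0 just in case it lies in level $D_n$ of the difference hierarchy.

Later work has asked which spaces of possible worlds can replace $K$. De Brecht [3, Theorem 68], [4] treated all countably based $T_0$ spaces, with ordinal bounds and with functions as well as sets. Without a countable base the equivalence can fail. Callard and Hoyrup [2] showed that a coPolish space satisfies it at all finite levels just in case the space is Fréchet. Hoyrup [9] showed that the Fréchet property is necessary in every Hausdorff space.

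In this paper I settle the question, for ideal scientists, over all admissibly represented sequential spaces in which sequences have unique limits. This includes all the Hausdorff ones. Exactly one of three cases occurs (Theorem 6.3).

1. The space is not Fréchet, and the equivalence fails at two mind-changes.
2. The space is Fréchet and contains a copy of one particular countable space, the *plume*. The equivalence holds at every finite level and fails at $\omega$.
3. The space is Fréchet and contains no plume. The equivalence holds at every countable ordinal.

For discovery problems, where many hypotheses may be adequate at once, the equivalence holds at all levels only in the countably based case. In a Fréchet space, however, the discrepancy is always bounded. The table gives the greatest topological level that a problem can have for a given mind-change bound, where $\lambda$ is a limit ordinal. Every entry is attained (Theorems 4.4 and 5.1).

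| Mind-changes | Assessment | Discovery |
|---|---|---|
| $n$ | $n$ | $2n$ |
| $\lambda+n$ | $\lambda+n+1$ | $\lambda+2n+1$ |

The characterizations of success in the limit extend to these Fréchet spaces without loss (Theorem 7.2). As far as I know, the classification, the sharp bounds and the limit theorem are new apart from the cases cited above.

## 1. Worlds, Evidence, and Data Presentations

Background knowledge is a topological space $K$ of possible worlds. Throughout, $K$ is $T_0$ and ***sequential***: a set is closed if it contains the limits of its convergent sequences. I also assume that $K$ has an ***evidence base***. This is a list $E_0,E_1,\dots$ of subsets of $K$, not necessarily open, such that

> whenever $x_m\to x$ and $U$ is an open set containing $x$, some $E_j\subseteq U$ contains $x$ and almost all $x_m$.

We may suppose that the list includes $\emptyset$ and $K$ and is closed under finite unions and intersections.

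For open $U$, let $U^l$ be the union of those $E_j$, $j\le l$, that are included in $U$. The $U^l$ are increasing evidence sets with union $U$, and every sequence converging to a point of $U$ eventually stays in one of them. Consequently every compact metrizable subset of $U$ lies in some $U^l$.

For $\sigma\in\omega^*$, let $E(\sigma)$ be the intersection of the evidence sets whose indices occur in $\sigma$. For $t\in\omega^\omega$, define

> $t$ ***presents*** $x$ $\Leftrightarrow$ every $E(t|l)$ contains $x$, and every open set containing $x$ includes some $E(t|l)$.

Let $P\subseteq\omega^\omega$ be the space of presentations, $[\sigma]$ the set of presentations extending $\sigma$, and $\delta(t)$ the unique world presented by $t$. Then $\delta:P\to K$ is a continuous surjection.

**Lemma 1.1** (Schröder [15]): If $Q\subseteq\omega^\omega$ and $f:Q\to K$ is continuous, then $f=\delta\circ g$ for some continuous $g:Q\to P$.

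*Proof:* At position $\langle j,l\rangle$, let $g(q)$ list $E_j$ if $f$ maps every extension of $q|l$ in $Q$ into $E_j$, and list $K$ otherwise. Suppose an open $U\ni f(q)$ includes no listed set. Then there are $q_l\in Q$ extending $q|l$ with $f(q_l)\notin U^l$. This is impossible, since $f(q_l)\to f(q)$. ■

Thus $\delta$ is an *admissible* representation. Conversely, every space with an admissible representation is $T_0$ and has an evidence base, there called a countable pseudobase [15].

$K$ is ***Fréchet*** if each point in the closure of a set is the limit of a sequence from that set. This property passes to subspaces. $K$ has ***unique limits*** if no sequence converges to two points. In that case every continuous image in $K$ of a compact metric space is sequentially closed, hence closed. So $K$ is $T_1$, and every continuous injection of a compact metric space into $K$ is an embedding.

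For example, the rationals with the integers collapsed to a point form a Hausdorff Fréchet space with an evidence base. It is neither countably based nor coPolish.

## 2. Paradigms of Assessment and Discovery

An ***adequacy relation*** $A$ is a list of sets $A_i$ covering $K$. Hypothesis $i$ is adequate at $x$ when $x\in A_i$. Call $A$ ***finitary*** if each world has only finitely many adequate hypotheses. Assessment of $H\subseteq K$ is the case of two hypotheses, $A_0=K-H$ and $A_1=H$.

All ordinals below are countable, $\alpha$ is nonzero, and $\lambda$ is a limit. A ***method*** is a map $\phi:\omega^*\to\omega\cup\{\#\}$. Ordinal bounds are imposed by a counter, as in Freivalds and Smith [6].

> $\phi$ ***identifies*** $A$ ***in the limit*** $\Leftrightarrow$ on each $t\in P$, $\phi$ stabilizes to some $i$ with $\delta(t)\in A_i$.
>
> $\phi$ ***verifies*** $H$ ***in the limit*** $\Leftrightarrow$ for each $t\in P$, $\phi$ stabilizes to 1 on $t$ just in case $\delta(t)\in H$.
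>
> $\phi$ ***makes at most*** $\alpha$ ***mind-changes*** $\Leftrightarrow$ some $c:\omega^*\to\alpha+1$ never increases as the data grow and decreases whenever the output of $\phi$ changes.

$A$ is ***identifiable in*** $\alpha$ ***mind-changes*** if some method that starts with $\#$ identifies it in the limit and makes at most $\alpha$ mind-changes. As in [10], leaving $\#$ counts as a change. Decidability of $H$ ***in*** $\alpha$ ***mind-changes starting with*** 0 is defined in the same way, with initial output 0.

A set belongs to $D_\alpha$ if, for some increasing sequence of open sets $V_\gamma$, $\gamma<\alpha$, it consists of the points that first enter the sequence at an index of parity opposite to that of $\alpha$. For finite $n$ this is Kelly's $\Sigma^{MC}_n$.

The corresponding notion for discovery is as follows. An $\alpha$-***scheme*** for $A$ is a family of open sets $O_{\beta,i}$, $\beta<\alpha$, such that
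$$O_{\beta,i}-\bigcup_{\gamma<\beta}\bigcup_j O_{\gamma,j}\subseteq A_i .$$
Its ***domain*** is the union of the family. $A$ has ***level*** at most $\alpha$ if it has an $\alpha$-scheme with domain $K$.

> $K$ is ***exact at*** $\alpha$ $\Leftrightarrow$ the hypotheses decidable in $\alpha$ mind-changes starting with 0 are precisely those in $D_\alpha$.
>
> $K$ is ***exact for discovery at*** $\alpha$ $\Leftrightarrow$ the relations identifiable in $\alpha$ mind-changes are precisely those of level at most $\alpha$.

## 3. Derivatives and Feathers

This section collects routine tools. The derivative used here goes back to Hausdorff for sets and to Hertling [8] for functions; see also [4]. Ranks for multivalued functions are studied in [12].

For any space $Y$ covered by sets $A_i$, define
$$F_0(Y)=Y,\qquad F_{\beta+1}(Y)=\bigcap_i \operatorname{cl}\big(F_\beta(Y)-A_i\big),\qquad F_\lambda(Y)=\bigcap_{\beta<\lambda}F_\beta(Y).$$
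These sets are closed and decreasing. On a subspace of $K$ we use the traces of the $A_i$, and on $P$ we use $\hat A_i=\delta^{-1}(A_i)$. Write $F_\beta=F_\beta(K)$ and $G_\beta=F_\beta(P)$.

**Fact 3.1:**

(a) If $f:Y\to Z$ is continuous and the cover of $Y$ is the preimage of the cover of $Z$, then $f[F_\beta(Y)]\subseteq F_\beta(Z)$. If $Y$ is an open subspace of $Z$, then $F_\beta(Y)=Y\cap F_\beta(Z)$.

(b) $Y-F_\alpha(Y)$ is the largest domain of an $\alpha$-scheme on $Y$.

(c) For $H\subseteq Y$, $H\in D_\alpha\Leftrightarrow H\cap F_\alpha(Y)=\emptyset$.

*Proof:* (a) is immediate by induction.

(b) The sets $Y-\operatorname{cl}(F_\beta(Y)-A_i)$ form a scheme with the stated domain. In any scheme, if the sets of index below $\beta$ miss $F_\beta(Y)$, then $O_{\beta,i}$ misses $F_\beta(Y)-A_i$. Being open, it then misses $F_{\beta+1}(Y)$. Now use induction.

(c) A $D_\alpha$ representation of $H$ yields a scheme whose domain includes $H$, by assigning each $V_\gamma$ the hypothesis its parity dictates. Conversely, take such a scheme. Let $\beta^1$ be whichever of $\beta,\beta+1$ has parity opposite to $\alpha$, and let $\beta^0$ be the other. Note that $\beta^1<\alpha$. Put $V_\gamma=\bigcup\{O_{\beta,i}:\beta^i\le\gamma\}$. If $x\in O_{\beta,i}$ with $\beta$ least, then $i$ is the truth value of $H$ at $x$, and $x$ first enters the sequence at $\beta^i$ (never, if $\beta^i=\alpha$). So the $V_\gamma$ represent $H$. Apply (b). ■

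**Proposition 3.2:**

(a) $A$ is identifiable in $\alpha$ mind-changes $\Leftrightarrow G_\alpha=\emptyset$.

(b) $H$ is decidable in $\alpha$ mind-changes starting with 0 $\Leftrightarrow H\cap\delta[G_\alpha]=\emptyset$.

(c) Let $K\subseteq\omega^\omega$, with each world serving as its own presentation. Then a computable method identifies $A$ in $n$ mind-changes $\Leftrightarrow$ $A$ has an $n$-scheme with domain $K$ consisting of the traces of uniformly r.e. open sets.

*Proof:* Given a successful $\phi$ with counter $c$, let $O_{\beta,i}$ be the union of the $[\sigma]$ with $c(\sigma)=\beta$ and $\phi(\sigma)=i$. If $t\in O_{\beta,i}-\hat A_i$, then $\phi$ later moves on $t$ to another hypothesis, with a lower counter. So we have a scheme on $P$. Its domain contains every $t$ on which the final conjecture differs from the initial output.

Conversely, given a scheme on $P$, enumerate triples $(\tau,\beta,i)$ so that each $O_{\beta,i}$ is the union of the corresponding $[\tau]$. Start with counter $\alpha$ and the prescribed output. On $\sigma$, consider those among the first $|\sigma|$ triples that have $\tau\subseteq\sigma$. If the least $\beta$ occurring in them is below the counter, adopt that $\beta$ and an accompanying $i$. On a presentation in the domain, this method reaches the least possible $\beta$ and is then correct. Off the domain it never changes its output.

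Fact 3.1(b) now gives (a) and (b). Both constructions work on any subspace of $\omega^\omega$ and are effective for finite $\alpha$, which gives (c). ■

Part (c) is elementary, but it supplies a characterization of effective discovery with bounded mind-changes, which the conclusion of [10] asks for. From here on, methods are ideal.

By Lemma 1.1 and Fact 3.1(a), the sets $\delta[G_\alpha]$ do not depend on the choice of admissible representation. In particular, for $K\subseteq\omega^\omega$ our paradigms agree with Kelly's. Moreover
$$\delta[G_\alpha]\subseteq F_\alpha, \tag{1}$$
so topological level $\alpha$ always suffices for success in $\alpha$ mind-changes. The issue is the converse.

Kelly's description of hard problems by feathers [10, Theorem 6.1] survives in every $K$, provided the feathers are compact. The case $\alpha=1$ is due to Pauly and Soldà [13].

**Proposition 3.3:** $A$ is not identifiable in $\alpha$ mind-changes $\Leftrightarrow$ there is a continuous map from a countable compact metric space $C$ into $K$ such that $F_\alpha(C)\neq\emptyset$ for the preimage of $A$.

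*Proof:* $\Leftarrow$ Embed $C$ in $\omega^\omega$, and apply Lemma 1.1 and Fact 3.1(a).

$\Rightarrow$ We show by induction that for each $t\in G_\beta$ and each $l$, there is a countable compact $C\subseteq[t|l]$ with $t\in F_\beta(C)$. For $\beta=0$ take $\{t\}$. Otherwise list the pairs $(\gamma_k,i_k)$ with $\gamma_k<\beta$, each infinitely often. Choose $u_k\in G_{\gamma_k}-\hat A_{i_k}$ extending $t|(l+k)$, and by induction a suitable $C_k\subseteq[t|(l+k)]$ for $u_k$. Then $C=\{t\}\cup\bigcup_kC_k$ works. ■

## 4. Characterizations of Bounded Mind-Changes over Fréchet Spaces

To reverse (1), we must give a world that lies deep in the sequence $F_\beta$ a single presentation that lies deep in the sequence $G_\beta$.

A ***trail*** for $x$ is a decreasing sequence of evidence sets containing $x$, such that each open set containing $x$ includes one of them. Listing a trail produces a presentation, and each presentation $t$ determines the trail $E(t|l)$. The termwise union of finitely many trails for $x$ is a trail for $x$.

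Say that a set $S$ ***carries*** $u\in P$ if $E(u|k)\subseteq S$ for some $k$. A neighborhood of $y$ carries every presentation of $y$.

**Lemma 4.1:** Let $t\in P$.

(a) If for every $i$ each $E(t|l)$ carries a member of $G_\gamma-\hat A_i$, then $t\in G_{\gamma+1}$.

(b) If for every $\gamma<\lambda$ each $E(t|l)$ carries a member of $G_\gamma$, then $t\in G_\lambda$.

*Proof:* Suppose $E(u|k)\subseteq E(t|l)$ and $u\in G_\gamma$. Prefixing $t|l$ is a continuous map from the open set $[u|k]$ into $P$ that preserves the world presented. By Fact 3.1(a), it sends $u$ into $G_\gamma\cap[t|l]$. So in (a), $t\in\operatorname{cl}(G_\gamma-\hat A_i)$ for all $i$. In (b), $t\in\operatorname{cl}G_\gamma=G_\gamma$ for all $\gamma<\lambda$. ■

The next definition lets us treat the countably based spaces together with the new ones.

> $K$ is ***diagonal*** $\Leftrightarrow$ $K$ is Fréchet, and whenever $y_m\to x$, with $x\notin\operatorname{cl}\{y_m\}$ and $y_m\in\operatorname{cl}B_m$ for all $m$, there are $m_0<m_1<\cdots$ and $z_k\in B_{m_k}$ with $z_k\to x$.

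**Lemma 4.2:** First countable spaces are diagonal. So are Fréchet spaces with unique limits.

*Proof:* The first claim is clear. For the second, choose $z_{mj}\in B_m-\{x\}$ converging to $y_m$ as $j\to\infty$. Then $x$ is in the closure of the set of all $z_{mj}$, so some sequence from that set converges to $x$. Each set $\{y_m\}\cup\{z_{mj}:j\in\omega\}$ is closed and omits $x$, so it contains only finitely many terms of the sequence. Pass to a subsequence. ■

For Hausdorff spaces, the substance of the next lemma occurs in Foged's work on closed images of metric spaces [5]. The trail need not consist of neighborhoods of $x$ itself.

**Lemma 4.3:** Let $K$ be diagonal, and let $y_m\to x$ with $x\notin\operatorname{cl}\{y_m\}$ for all $m$. Then $x$ has a trail each of whose terms is a neighborhood of almost all $y_m$.

*Proof:* The evidence sets that contain $x$ and are neighborhoods of almost all $y_m$ form a countable family closed under finite intersections. It suffices to show that each open $U\ni x$ includes one of them. If $U$ does not, we can choose $m_0<m_1<\cdots$ with $y_{m_l}\in\operatorname{cl}(K-U^l)$. Diagonality then gives $l_0<l_1<\cdots$ and $z_k\notin U^{l_k}$ with $z_k\to x$. But a sequence converging to $x$ eventually stays in a single $U^l$. ■

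**Theorem 4.4:** Let $K$ be diagonal.

(a) $H$ is decidable in $n$ mind-changes starting with 0 $\Leftrightarrow H\in D_n$. A finitary $A$ is identifiable in $n$ mind-changes $\Leftrightarrow$ $A$ has level at most $n$.

If $K$ is also $T_1$, then:

(b) For infinite $\alpha$, if $H$ is decidable in $\alpha$ mind-changes starting with 0, then $H\in D_{\alpha+1}$. If a finitary $A$ is identifiable in $\alpha$ mind-changes, then its level is at most $\alpha+1$.

(c) If an arbitrary $A$ is identifiable in $n$ mind-changes, then its level is at most $2n$. If it is identifiable in $\lambda+n$ mind-changes, then its level is at most $\lambda+2n+1$.

*Proof:* Write $\beta\rhd\gamma$ for $F_\beta\subseteq\delta[G_\gamma]$. Clearly $0\rhd0$. We establish three rules.

*Rule 1: If $A$ is finitary and $\beta\rhd\gamma$, then $\beta+1\rhd\gamma+1$.*

Let $x\in F_{\beta+1}$, and let $i$ be adequate at $x$. Choose $y_m\in F_\beta-A_i$ converging to $x$, with presentations $u_m\in G_\gamma$. Then $x$ has a trail each of whose terms carries some $u_m$. If $x\notin\operatorname{cl}\{y_m\}$ for all $m$, this follows from Lemma 4.3. If $x\in\operatorname{cl}\{y_m\}$ for some $m$, then every open set containing $x$ contains $y_m$, so the termwise union of the trail of $u_m$ with any trail for $x$ will do.

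Since $x\in F_\beta$, it also has a presentation $u\in G_\gamma$. This lies outside $\hat A_i$ for every $i$ that is inadequate at $x$. Form the termwise union of the trail of $u$ with the finitely many trails just obtained. By Lemma 4.1(a), the resulting presentation of $x$ is in $G_{\gamma+1}$.

*Rule 2: If $K$ is $T_1$ and $\beta\rhd\gamma$, then $\beta+2\rhd\gamma+1$.*

Let $x\in F_{\beta+2}$. Pick one $i$ adequate at $x$, and $y_m\in F_{\beta+1}-A_i$ converging to $x$. Then $y_m\ne x$, so Lemma 4.3 gives a trail for $x$ in which the interior of each term meets $F_{\beta+1}$. That interior therefore meets $F_\beta-A_j$ for *every* $j$. So each term carries a member of $G_\gamma-\hat A_j$ for every $j$, and Lemma 4.1(a) applies.

*Rule 3: If $K$ is $T_1$ and $\lambda\rhd\gamma$ for all $\gamma<\lambda$, then $\lambda+1\rhd\lambda$.*

As in Rule 2, each $x\in F_{\lambda+1}$ has a trail in which the interior of each term meets $F_\lambda$. Each term then carries a member of every $G_\gamma$, $\gamma<\lambda$. Apply Lemma 4.1(b).

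Rule 1 gives $n\rhd n$ for finitary $A$. Now let $K$ be $T_1$, and put $g(n)=2n$ and $g(\lambda+n)=\lambda+2n+1$. Since $\gamma<\lambda$ implies $g(\gamma)<\lambda$, Rules 2 and 3 give $g(\gamma)\rhd\gamma$ by induction. In particular,
$$\lambda\rhd\gamma\quad\text{for all }\gamma<\lambda. \tag{2}$$
For finitary $A$, start from $\lambda+1\rhd\lambda$ and apply Rule 1 to get $\lambda+n+1\rhd\lambda+n$. The theorem now follows from Fact 3.1, Proposition 3.2 and (1). ■

The other clauses of Kelly's theorem follow from (a). Starting with 1 corresponds to $K-H\in D_n$, and starting with $\#$ corresponds to both $H$ and $K-H$ being in $D_n$.

## 5. Sharpness of the Bounds

**Theorem 5.1:** Each of the following occurs over some countable Hausdorff Fréchet space with an evidence base.

(a) For any infinite $\alpha$: a hypothesis outside $D_\alpha$ that is decidable in $\alpha$ mind-changes, whether one starts with 0 or with $\#$.

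(b) For any $n\geq1$: a relation of level exactly $2n$ that is identifiable in $n$ mind-changes.

(c) For any $\lambda$ and $n\ge0$: a relation of level exactly $\lambda+2n+1$ that is identifiable in $\lambda+n$ mind-changes.

*Proof:* For an ordinal $\beta$, build a tree $K_\beta$ whose nodes $s$ have ordinal labels $|s|$. The root has label $\beta$, and nodes labelled 0 are leaves. Every other node $s$ has children $s_{h,m}$, for $h,m\in\omega$. If $|s|=\gamma+1$, these are labelled $\gamma$. If $|s|$ is a limit, fix $\gamma_0<\gamma_1<\cdots$ cofinal in it and label $s_{h,m}$ with $\gamma_h$.

The *cone* of a node consists of the node and its descendants. The $h$th *direction* at $s$ is the union of the cones of the $s_{h,m}$, $m\in\omega$. Call $U$ open if, for every non-leaf $s\in U$ and every $h$, it includes the cones of almost all $s_{h,m}$.

Cones are clopen, so the space is Hausdorff. If $s\in\operatorname{cl}B-B$, then for some $h$ the set $B$ meets the cones of infinitely many $s_{h,m}$. So the space is Fréchet.

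A sequence converging to $s$ meets only finitely many directions at $s$, since deleting the cone of one child in each direction leaves a neighborhood of $s$. Let $N(s,k,l)$ consist of $s$ and the cones of the $s_{h,m}$ with $h<k$ and $m\ge l$. These sets therefore generate an evidence base. For the same reason, each presentation $t$ of $s$ satisfies
$$E(t|l)\subseteq N(s,k,0)\quad\text{for some } l,k. \tag{3}$$
Otherwise we could choose points of the sets $E(t|l)$ in distinct directions, and they would converge to $s$.

Consider two problems on $K_\beta$. The first is to assess the set $H$ of nodes whose label has the parity of $\beta$. The second is the relation $A$ whose hypotheses are the pairs $(s,k)$, with
$$A_{(s,k)}=\{s\}\cup\{s_{h,m}:h<k,\ m\in\omega\}.$$

*In both problems, $F_\gamma=\{s:|s|\ge\gamma\}$.* Limit stages are clear, so assume this for $\gamma$. A node labelled $\gamma$ is isolated in $F_\gamma$, so it is not in $F_{\gamma+1}$. Let $|s|>\gamma$. Each cone contains every label up to that of its top node, so $s$ is a limit of nodes with any prescribed smaller label. One of $\gamma,\gamma+1$ is smaller than $|s|$ and of opposite parity, which gives $s\in F_{\gamma+1}$ for $H$. For $A$, take any hypothesis adequate at $s$. For large $h$, it is inadequate at all the $s_{h,m}$, which lie in $F_\gamma$ and converge to $s$. Again $s\in F_{\gamma+1}$.

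Now let $R(\gamma,\zeta)$ say that no node with label below $\gamma$ lies in $\delta[G_\zeta]$. By (1), $R(\gamma,\gamma)$ holds. Let $t$ present $s$, and take $N=N(s,k,0)$ from (3). If a single hypothesis is adequate throughout $N\cap\delta[G_\zeta]$, then $t\notin G_{\zeta+1}$. This has three consequences.

(i) $R(\gamma,\zeta)$ implies $R(\gamma+1,\zeta+1)$. For if $|s|\le\gamma$, then $N\cap\delta[G_\zeta]\subseteq\{s\}$.

(ii) For $A$, $R(\gamma,\zeta)$ implies $R(\gamma+2,\zeta+1)$. For if $|s|\le\gamma+1$, every point of $N-A_{(s,k)}$ has label below $\gamma$.

(iii) $R(\lambda+1,\lambda)$. For if $|s|=\lambda$, every other point of $N$ has label below $\gamma_k$, so $t\notin G_{\gamma_k+1}$. Smaller labels are covered by $R(\lambda,\lambda)$.

For (a), take $\beta=\alpha$. By (iii) and (i), $R(\alpha+1,\alpha)$ holds, so $G_\alpha=\emptyset$. But the root is in $H\cap F_\alpha$.

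For (b) and (c), (ii) and (iii) give $R(2n,n)$ and $R(\lambda+2n+1,\lambda+n)$. Take $\beta=2n-1$ and $\beta=\lambda+2n$ respectively. In each case $A$ has level exactly $\beta+1$. ■

## 6. Characterizations of Exactness

Let $W_0$ be a single point, its *vertex*. Let $W_{n+1}$ be the one-point compactification of the disjoint sum of $\omega$ copies of $W_n$, with the added point as vertex. For $n\ge1$, $W_n$ is the ordinal space $\omega^n+1$. The ***plume*** is the quotient of the disjoint sum of $W_1,W_2,\dots$ obtained by identifying all the vertices.

Write $Y^{(n)}$ for the $n$th Cantor–Bendixson derivative of $Y$. Say that $x$ is ***deep in*** $S$ if $x\in(S\cup\{x\})^{(n)}$ for every finite $n$.

**Lemma 6.1:** Let $K$ be Fréchet with unique limits. If $Y\subseteq K$ and $y\in Y^{(n)}$, then $Y$ contains a copy of $W_n$ with vertex $y$.

*Proof:* The case $n=0$ is trivial. If $y\in Y^{(n+1)}$, choose distinct $y_m\in Y^{(n)}-\{y\}$ converging to $y$. By Lemma 4.3, after passing to a subsequence, $y$ has a trail $(T_m)$ with $y_m\in\operatorname{int}T_m$.

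We choose copies $Q_m$ of $W_n$ recursively. Let $V_m$ be $\operatorname{int}T_m$ minus the closed set
$$\{y\}\cup\{y_j:j\ne m\}\cup Q_0\cup\dots\cup Q_{m-1}.$$
This is an open neighborhood of $y_m$, so by induction $Y\cap V_m$ contains a copy $Q_m$ of $W_n$. The natural bijection from $W_{n+1}$ to $\{y\}\cup\bigcup_mQ_m$ is continuous because $Q_m\subseteq T_m$. Hence it is an embedding. ■

**Lemma 6.2:** Let $K$ be $T_1$, $Y\subseteq K$, and $x\in F_\lambda(Y)\cap E$. If $x$ is not deep in $K-E$, then $x\in F_\lambda(Y\cap E)$.

*Proof:* There is an open $V\ni x$ such that $V-E$ has finite Cantor–Bendixson height, and so is a finite union of discrete subspaces. By Fact 3.1(a) we may restrict to $V$ and remove these subspaces one at a time. So it suffices to show that $F_\lambda(Y)-S\subseteq F_\lambda(Y-S)$ for discrete $S\subseteq Y$. Since $3\cdot\lambda=\lambda$, this follows from
$$F_{3\cdot\gamma}(Y)-S\subseteq F_\gamma(Y-S),$$
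which we prove by induction on $\gamma$. Only the successor step needs an argument.

Put $\beta=3\cdot\gamma$, and let $p\in F_{\beta+3}(Y)-S$. Given $i$ and an open $O\ni p$, we need a point of $O\cap F_\beta(Y)$ outside $A_i\cup S$. Choose $y\in O\cap F_{\beta+2}(Y)-A_i$. If $y\notin S$, we are done. Otherwise choose an open $O'\subseteq O$ with $O'\cap S=\{y\}$, and a hypothesis $j$ adequate at $y$. There is a point $z\in O'\cap F_{\beta+1}(Y)-A_j$, and $z\ne y$. The neighborhood $O'-\{y\}$ of $z$ meets $F_\beta(Y)-A_i$ and misses $S$. ■

**Theorem 6.3:** Let $K$ have unique limits.

(a) $K$ is exact at every finite $n$
$\Leftrightarrow$ $K$ is exact at 2
$\Leftrightarrow$ $K$ is Fréchet.

(b) $K$ is exact at every $\alpha$
$\Leftrightarrow$ $K$ is exact at 2 and at $\omega$
$\Leftrightarrow$ $K$ is Fréchet and has no subspace homeomorphic to the plume.

(c) $K$ is exact for discovery at every $\alpha$
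$\Leftrightarrow$ $K$ is exact for discovery at 1
$\Leftrightarrow$ $K$ is countably based.

*Proof:* (a) By Lemma 4.2 and Theorem 4.4(a), it remains to show that a non-Fréchet $K$ is not exact at 2. For Hausdorff spaces this is Hoyrup's result [9]; the argument below needs only unique limits.

Since $K$ is sequential but not Fréchet, there are a set $B$ and sequences $y_m\to x$ and $z_{mj}\to y_m$, with $z_{mj}\in B$, such that no sequence from $B$ converges to $x$. Discarding finitely many terms, we have $y_m\notin B\cup\{x\}$.

Consider the evidence sets that contain $x$ and, for almost all $m$, almost all $z_{mj}$. They are closed under finite intersections and all meet $B$. So they include no trail for $x$, and some open $U\ni x$ includes none of them. Passing to subsequences, we may assume that $y_m\in U$ and $z_{mj}\in U-U^m$.

Let $H=\{x\}\cup\{z_{mj}:m,j\in\omega\}$. Each $y_m$ lies in $F_1-H$, so $x\in H\cap F_2$ and $H\notin D_2$.

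Now let $t$ present a world in $H$. There are $k,l$ such that $E(t|l)\subseteq U^k$ and $E(t|l)$ omits $y_0,\dots,y_{k-1}$. On $E(t|l)$, $H$ agrees with the closed set $\{x\}\cup\{y_m,z_{mj}:m<k,\ j\in\omega\}$. Closed sets are in $D_2$, so Fact 3.1, applied to $[t|l]$, gives $t\notin G_2$. Thus $H$ is decidable in two mind-changes starting with 0.

(b) By (a) we may assume that $K$ is Fréchet. Consider the condition

> (‡) for every $x$ and every open $U\ni x$, there is an evidence set $E$ with $x\in E\subseteq U$ such that $x$ is not deep in $K-E$.

*If (‡) holds, then $K$ is exact at every $\alpha$.* Fix $H$, and let $x\in F_\lambda$. List the evidence sets $E\ni x$ such that $x$ is not deep in $K-E$, and let $T_l$ be the intersection of the first $l+1$. By (‡) this is a trail for $x$. By repeated use of Lemma 6.2, $x\in F_\lambda(T_l)$ for every $l$.

The subspace $T_l$ is Fréchet with unique limits and has the evidence base $E_j\cap T_l$. Apply (2) to it. For every $\gamma<\lambda$, we obtain a presentation of $x$ over $T_l$ that lies in the $\gamma$th derivative of the presentation space of $T_l$. Replacing each index $j$ by an index of $E_j\cap T_l$ in the original base maps that presentation space continuously into $P$. This map preserves worlds, and $T_l$ carries all its values. So $T_l$ carries a member of $G_\gamma$.

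By Lemma 4.1(b), $x\in\delta[G_\lambda]$. Thus $\lambda\rhd\lambda$ for every $\lambda$, and Rule 1 gives $\alpha\rhd\alpha$ for every $\alpha$.

*If (‡) holds, then $K$ contains no plume.* Suppose the sets $C_n\cong W_n$ form a plume with vertex $x$. From each evidence set that meets infinitely many $C_n-\{x\}$, choose a point in one of them, using different $n$ for different evidence sets. The chosen points form a closed subset of the plume, so some open $U\ni x$ omits them all. Every evidence set $E\subseteq U$ then misses almost all $C_n-\{x\}$, so $x$ is deep in $K-E$. This contradicts (‡).

*If (‡) fails, then $K$ contains a plume and is not exact at $\omega$.* Let $x,U$ witness the failure. Then $x$ is deep in $U-U^l$ for every $l$. By Lemma 6.1 and compactness, we can choose $l_1<l_2<\cdots$ and copies $C_n$ of $W_n$ with vertex $x$ such that
$$C_n-\{x\}\subseteq U^{l_{n+1}}-U^{l_n}.$$
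The $C_n$ meet only in $x$. Let $L$ be their union. A sequence in $L$ that converges in $U$ stays within finitely many $C_n$. Hence a subset of $L$ whose trace on each $C_n$ is closed is sequentially closed in $U$, and so closed in $U$. Thus $L$ is a plume.

Let $H$ consist of $x$ together with the points of each $C_n-\{x\}$ that have even Cantor–Bendixson rank in $C_n$. A point of rank $j+1$ is a limit of points of rank $j$. By induction, the points of rank $j<n$ in $C_n$ belong to $F_j$. So $x\in F_{n-1}$ for every $n$, whence $x\in H\cap F_\omega$ and $H\notin D_\omega$.

If $t$ presents a world in $H$, then some $E(t|l)$ lies in some $U^k$. There $H$ agrees with its trace on finitely many $C_n$. This trace is a finite Boolean combination of closed sets, so it lies in some finite $D_r$. By Fact 3.1, $t\notin G_r$. Thus $H$ is decidable in $\omega$ mind-changes starting with 0.

(c) If $K$ is countably based, we may use an evidence base of open sets. Then Lemma 4.1 shows by induction that every presentation of a world in $F_\beta$ lies in $G_\beta$. So $K$ is exact for discovery at every $\alpha$.

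If $K$ is not countably based, the interiors of the evidence sets are not a base. So there are an open $U$ and $x\in U$ with $x\notin\operatorname{int}U^l$ for all $l$. Put $A_0=K-\{x\}$ and $A_{l+1}=U^l$. Along every presentation the evidence eventually lies within some $A_i$, so $G_1=\emptyset$. But $x\in F_1$. ■

Every $K$ is exact at 1. Indeed, convergent sequences lift to $P$ by Lemma 1.1, so a set with open preimage is sequentially open, hence open. Thus, given unique limits, the first ordinal at which exactness fails can only be 2 or $\omega$.

**Example:** Countably many convergent sequences joined at their limit form a space that is exact at every $\alpha$ but is not countably based. The real line with the integers collapsed to a point is Fréchet and contains a plume, so it first fails at $\omega$.

## 7. Characterizations of Success in the Limit

Call $x$ ***plain*** if every open $U\ni x$ includes an evidence set that is a neighborhood of $x$. The next lemma parallels Lašnev's decomposition theorem for closed images of metric spaces [11].

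**Lemma 7.1:** If $K$ is diagonal and $T_1$, then all but countably many worlds are plain.

*Proof:* For each non-plain $x$, choose a witnessing open set $U_x$ and a presentation $t_x$, and let $a_x=\{j:E_j\subseteq U_x\}$. If there are uncountably many such $x$, the set of pairs $(t_x,a_x)\in\omega^\omega\times2^\omega$ has a non-isolated point. So there are non-plain $x$ and $y_m\ne x$ with $t_{y_m}\to t_x$ and $a_{y_m}\to a_x$. Then $y_m\to x$, and by Lemma 4.3 some $E_j\subseteq U_x$ is a neighborhood of almost all $y_m$. But $E_j\subseteq U_{y_m}$ for almost all $m$, contrary to the choice of $U_{y_m}$. ■

A set is *locally closed* if it is the intersection of an open and a closed set. I use Selivanov's form of the Borel hierarchy [16], in which $\boldsymbol\Sigma^0_2$ consists of the countable unions of locally closed sets.

**Theorem 7.2:** Let $K$ be diagonal and $T_1$.

(a) $H$ is verifiable in the limit $\Leftrightarrow H\in\boldsymbol\Sigma^0_2$.

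(b) $A$ is identifiable in the limit $\Leftrightarrow$ $K$ is covered by countably many locally closed sets, each included in some $A_i$.

(c) For every $\alpha$, $H\in\boldsymbol\Sigma^0_\alpha(K)\Leftrightarrow\delta^{-1}(H)\in\boldsymbol\Sigma^0_\alpha(P)$.

*Proof:* (a) and (b) $\Leftarrow$ Preimages of locally closed sets are $F_\sigma$ in $P$. Apply the same equivalences for subspaces of $\omega^\omega$ [10, Theorems 3.1(e) and 8.1(b)].

$\Rightarrow$ Let $\phi$ succeed. Let $L_\sigma$ be the set of plain $x\in\operatorname{int}E(\sigma)$ such that $\phi(\tau)=\phi(\sigma)$ whenever $\tau\supseteq\sigma$ and $x\in\operatorname{int}E(\tau)$. Put
$$M_\sigma=\operatorname{int}E(\sigma)\cap\operatorname{cl}L_\sigma,$$
which is locally closed.

First, if $x$ is plain and $\phi$ stabilizes on all its presentations, then $x$ lies in some $L_\sigma$. This is the locking sequence argument of Blum and Blum [1]. Otherwise we could alternately force a change of output, keeping $x$ in the interior of the evidence, and list the next evidence neighborhood of $x$. The result would be a presentation of $x$ on which $\phi$ does not stabilize.

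Second, every $x\in M_\sigma$ has a presentation on which $\phi$ stabilizes to $\phi(\sigma)$. If $x\in L_\sigma$, continue $\sigma$ with a list of the evidence neighborhoods of $x$. If not, choose $y_m\in L_\sigma$ converging to $x$, and continue $\sigma$ with the trail given by Lemma 4.3. For each initial segment $\tau\supseteq\sigma$ of this presentation, $E(\tau)$ is a neighborhood of some $y_m$, so $\phi(\tau)=\phi(\sigma)$.

In (a), it follows that the $M_\sigma$ with $\phi(\sigma)=1$ are included in $H$ and cover its plain points. In (b), each nonempty $M_\sigma$ is included in $A_{\phi(\sigma)}$, and these sets cover all plain points. By Lemma 7.1, countably many closed singletons complete the cover.

(c) $\Rightarrow$ holds by continuity. For $\Leftarrow$, the case $\alpha=1$ was noted after Theorem 6.3. The case $\alpha=2$ follows from (a), since a hypothesis with $F_\sigma$ preimage is verifiable in the limit.

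Let $\alpha\ge3$. The plain worlds form a countably based subspace $K_0$, which is $G_\delta$ in $K$ by Lemma 7.1. By Lemma 1.1, $\delta$ restricts to an admissible representation of $K_0$. On a countably based $T_0$ space, a set is $\boldsymbol\Sigma^0_\alpha$ just in case its preimage under an admissible representation is [3, Theorem 68]. So $H\cap K_0$ is $\boldsymbol\Sigma^0_\alpha$ in $K_0$, and hence in $K$. The rest of $H$ is a countable union of closed singletons. ■

## 8. Conclusion

For spaces with unique limits, we now know exactly where mind-changes and the difference hierarchy agree, and two ordinals, 2 and $\omega$, suffice to test agreement at all levels. Among these spaces, the Fréchet ones admit sharp bounds on the discrepancy for both assessment and discovery, and they have no discrepancy in the limit.

Two matters are not settled here. Apart from Proposition 3.2(c), the results concern ideal scientists, and I have not determined what oracle is needed to recover a scheme from a computable method over a Fréchet space. For spaces without unique limits, diagonality is sufficient for exactness at finite levels, but I have no necessary and sufficient condition.
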